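# The Price of Collisions in Anonymous Locally Private Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

When locally private reports are stripped of identifiers and shuffled, the server receives a histogram with one cell per possible report. Short reports force different words to share cells. We ask how rare a word can be discovered from $n$ anonymous $\epsilon$-private reports that take $M$ values. For a large domain of $p$ words, we give a protocol that discovers every word whose frequency exceeds, to first order,

$$\frac{1}{\sinh(\epsilon/2)}\sqrt{\frac{2\ln p}{n}}+\frac{\ln p}{M}.$$

The collision term $(\ln p)/M$ is optimal, including its constant. A refinement of the formula that accounts for the mass of rarer words cannot be lowered at one point without being raised at another. We also settle the noiseless problem: a linear sketch needs exactly $(1+o(1))\ln p/\ln\frac1{1-\theta}$ rows to find the words of frequency at least $\theta$.

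## 1 Introduction

Apple's telemetry system [2] combines local differential privacy with anonymity. Since the server does not know who sent a report, each device must transmit the index of the hash function it used. A report of the Hadamard Count Mean Sketch (HCMS) with a $k\times m$ sketch therefore takes one of $M=2km$ values, although it contains only one privatized bit. If $f$ is the vector of relative frequencies, the variance bound of [2] is essentially

$$\frac{c_\epsilon^2}{n}+\frac{\|f\|_2^2}{km},\qquad c_\epsilon=\frac{e^\epsilon+1}{e^\epsilon-1}. \tag{1}$$

The first term comes from privacy and the second from hash collisions.

Formula (1) is the tradeoff of one estimator. What is the tradeoff of the architecture itself? That is, if anonymous reports take $M$ values, how rare a word can the best client and server discover? The answer involves

$$L=\ln p,\qquad \sigma=\sinh(\epsilon/2),\qquad A=\sqrt{\frac{2L}{\sigma^2n}},\qquad B=\frac LM .$$

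We prove the following, each up to a factor $1+o(1)$.

1. One protocol discovers every word of frequency above $A+B$. More precisely, it discovers words in decreasing order of frequency for as long as they lie above $A+Bt$, where $t$ is the total frequency that remains.
2. No protocol has a threshold below $B$. This follows from an exact result for linear sketches: the optimal number of rows for threshold $\theta$ is $L/\ln\frac1{1-\theta}$. For small $\theta$, this replaces the constant $e$ of the count-min sketch by $1$.
3. Every protocol obeys a Shannon–Hartley bound. Its signal-to-noise ratio is, up to a function of $\epsilon$, the collision term of (1) divided by the privacy term. The bound shows that the line $A+Bt$ cannot be lowered. It also gives the exact tradeoff for datasets without rare words.
4. With one more bit per report, the threshold $A+B$ is attained by a scan of the domain.

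These results are asymptotic and assume $\ln n=o(\ln p)$, as for long strings. Our main server is not computationally efficient. When $A$ and $B$ have the same order, we determine the worst-case threshold over all datasets only within a factor $1.56$.

## 2 Related Work

Without a limit on $M$, the optimal order of the threshold is $A$ [4], and efficient protocols attain it [3, 5]. Their constant-length messages rely on public randomness assigned to each user. Taking medians over hash functions, as in [3], gives an anonymous protocol with threshold $O(A+B)$, and we use this as a subroutine. Acharya and Sun [1] prove an $\Omega(1/M)$ error bound without shared randomness. The variance constant $1/\sigma^2$, and the two-valued randomizers that attain it, come from [16, 17]. Pan [13] observes that the collision term in (1) calls for $km=\Omega(n)$. To our knowledge, the first-order dependence on $M$ was not known.

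For linear sketches, count-min [6] uses about $eL/\theta$ counters. Lower bounds with unspecified constants for sparse recovery and heavy hitters appear in [7, 11], and we borrow their geometrically decaying instances. Our entropy calculation for these instances is a simple case of the relation between projection entropy and dimension for self-similar measures [8]. Cauchy sketches are due to Indyk [9]. Recovery by one scan of a skewed stable sketch is studied by Li, Zhang and Zhang [18], under an $\ell_q$ condition with $q\le1/2$.

Several ideas come from multiple-access communication. Least-squares decoding of many senders who share a codebook is analyzed by Polyanskiy [14]. The link to support recovery appears in [10], and Shannon–Hartley lower bounds for sketches appear in [15]. Motahari and Khandani [12] characterize the senders that can be decoded while the rest are treated as noise. Parts (a) and (b) of Lemma A.2 are that characterization. Part (c), which gives the additive formula, is ours.

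## 3 Background and System Overview

A dataset consists of $n$ records from a domain $\mathcal D$ of $p$ words. Let $f(d)$ be the fraction of records equal to $d$. We say that $d$ *occurs* if $f(d)>0$. Write $f_1\ge f_2\ge\cdots$ for the nonzero frequencies and $t_j=\sum_{i\ge j}f_i$ for their tails. For a vector $g$ indexed by $\mathcal D$, the vector $g_S$ equals $g$ on $S$ and is zero elsewhere.

**Definition 3.1 (Anonymous protocol).** *A public random seed, independent of the data, selects a channel $Q$ from $\mathcal D$ to a set of at most $M$ reports. For every seed, $Q$ is an $\epsilon$-local randomizer: $Q(y\mid d)\le e^\epsilon Q(y\mid d')$ for all $y,d,d'$. Each record passes through $Q$ independently. The server sees the seed and the histogram of reports, and lists at most $n$ words.*

Put $\alpha=A+B$. All statements about protocols concern sequences of parameters with

$$\epsilon\text{ fixed},\qquad n\to\infty,\qquad \ln n=o(L),\qquad \alpha\to0 .$$

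*With high probability* means with probability $1-o(1)$, uniformly over datasets.

**Definition 3.2 (Threshold).** *A protocol has threshold $\theta$ if, with high probability, it lists every word with $f(d)\ge\theta$.*

Finally, let $\theta_0$ be the unique positive solution of

$$\frac{L}{\theta_0}=\frac M2\ln\Big(1+\frac{\sigma^2n\theta_0}{M}\Big),\qquad\text{equivalently}\qquad \frac{2B}{\theta_0}=\ln\Big(1+\frac{2B\theta_0}{A^2}\Big). \tag{2}$$

## 4 Algorithms

A collision stops being noise once the server knows which word caused it. Our server therefore fits many words to the histogram at once.

### 4.1 Private Count Fit Sketch

Count Fit Sketch (CFS) has a constant parameter $\eta\in(0,1/10)$. Set

$$M'=\min\{M,\lceil L/(\eta A)\rceil\},\qquad N=\lfloor(1-4\eta)M'\rfloor .$$

The seed contains an $N\times p$ matrix $X$ with independent entries. Each entry equals $e^{\epsilon/2}$ with probability $1/(e^\epsilon+1)$ and $-e^{-\epsilon/2}$ otherwise, so it has mean $0$ and variance $1$. Call a column $X_d$ *balanced* if its average has absolute value at most $\eta\tanh(\epsilon/2)/\sigma$. Let $X^\circ$ be $X$ with the unbalanced columns replaced by zero.

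The seed also contains three independent instances of HCMS. An instance has $k$ independent hash functions $h_j:\mathcal D\to[m]$, each pairwise independent, and uses the $m\times m$ Hadamard matrix $H$. Its client picks $j\in[k]$ and $i\in[m]$ uniformly. It sends $(j,i,w)$, where $w$ is $H[i,h_j(d)]$ negated with probability $1/(e^\epsilon+1)$. From $n'$ reports, row $j$ estimates the frequency of $d$ by

$$\frac{kc_\epsilon}{n'}\sum_{\text{reports }(j,i,w)\text{ in row }j}w\,H[i,h_j(d)].$$

We use the median of the $k$ row estimates, and call the three resulting estimators $\tilde f_1,\tilde f_2,\tilde f_3$. The first instance has $k=\lceil2\log_2p\rceil$, and the other two have $k=\lceil4\log_2n\rceil$. In each, $m$ is the largest power of two with $2km\le\eta M'$.

#### 4.1.1 Client-Side Algorithm

**Algorithm 1 (client, on input $d$).**

1. Join group $1$, $2$ or $3$ with probability $\eta$ each, and group $0$ otherwise.
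2. In group $1$, $2$ or $3$, send the group number and a report of the corresponding HCMS instance.
3. In group $0$, send each $y\in[N]$ with probability $(1-\eta)(1+\sigma X^\circ_{y,d})/N$. Send $\bot$ with the remaining probability.

There are at most $N+1+3\eta M'\le M$ possible reports.

**Theorem 4.1 (Privacy guarantee).** *For every seed, Algorithm 1 is an $\epsilon$-local randomizer.*

*Proof.* The group is independent of $d$, and groups 1–3 use randomized response. In group 0, the factor $1+\sigma X^\circ_{y,d}$ lies between $(1+e^{-\epsilon})/2$ and $(1+e^\epsilon)/2$. The probability of $\bot$ lies between $\eta(1-\tanh(\epsilon/2))$ and $\eta(1+\tanh(\epsilon/2))$. In both cases the endpoints have ratio $e^\epsilon$. □

#### 4.1.2 Server-Side Algorithm

Let $n_0$ be the size of group 0, and let $\nu_y$ count the reports equal to $y\in[N]$. The constant $\kappa=\kappa(\epsilon,\eta)\ge1$ is fixed after Lemma A.1.

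**Algorithm 2 (server).**

1. For $y\in[N]$, set $Y_y=\frac1\sigma\Big(\frac{N\nu_y}{(1-\eta)n_0}-1\Big)$.
2. For each $d$, let $g(d)$ be $\min\{\tilde f_2(d),\tilde f_1(d)+\kappa\alpha\}$, clipped to $[0,1]$ and rounded to a multiple of $1/n$.
3. For each $h\in\{1/n,\dots,1\}$ and $s\in[n]$, find a set $S\subseteq\{d:g(d)\ge h\}$ of size $s$, if there is one, that minimizes the Euclidean length of $Y-Xg_S$. Call its members *candidates*.
4. List the candidates with $\tilde f_3(d)\ge\eta^2\alpha/2$, keeping at most $n$.

**Theorem 4.2 (Utility guarantee).** *Fix $\delta>0$ and let $\eta$ be small enough. With high probability, every listed word occurs and satisfies $|\tilde f_3(d)-f(d)|=o(\alpha)$, and the following hold.*

*(i) If $f_j\ge A+Bt_j+\delta\alpha$ for all $j\le J$, then the $J$ most frequent words are listed. In particular, CFS has threshold $(1+\delta)(A+B)$.*

*(ii) Suppose $B/A\to\omega\in(0,\infty)$, and allow $\eta$ to depend on $\omega$. If every occurring word has frequency at least $(1+\delta)\theta_0$, then all of them are listed.*

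The proof is in Appendix A.

### 4.2 A Scanning Server

The search over sets can be replaced by tests of individual words. Let $\gamma=B+\sqrt{A^2+B^2}$.

**Algorithm 3 (scanning server).**

1. Compute $Y$ and $g$ as in Algorithm 2. Set $h=3\kappa\alpha$ and $S=\{d:g(d)\ge h\}$.
2. While $h>(1+\delta/2)\gamma$:
   - Compute $v=Y-Xg_S$.
   - Add to $S$ every $d$ with $(1-\eta)h\le g(d)<h$ and $\frac1N\sum_yv_yX_{y,d}\ge(1-2\eta)h$.
   - Replace $h$ by $(1-\eta)h$.
3. List $S$, keeping at most $n$ words.

The loop runs $O(1)$ times, so the server uses $O(n+pM)$ arithmetic operations and hash evaluations.

**Theorem 4.3 (Utility guarantee).** *For fixed $\delta>0$ and small enough $\eta$, Algorithms 1 and 3 have threshold $(1+\delta)\gamma$.*

The proof is in Appendix A. One extra bit per report halves $B$, and $B/2+\sqrt{A^2+B^2/4}\le A+B$.

### 4.3 Cauchy Sketch

Without sampling noise, the histogram is a linear function of $f$. We therefore also consider *linear sketches*, which have no privacy requirement. Here $f$ is any real probability vector, $\Phi$ is a random real matrix independent of $f$, and the decoder sees $(\Phi,\Phi f)$. Let $\psi_s(x)=s/(\pi(s^2+x^2))$ be the Cauchy density of scale $s$.

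**Algorithm 4 (Cauchy sketch for threshold $\theta$).**

1. Let $\Phi$ have $M=\lceil(1+\delta)L/\ln\frac1{1-\theta}\rceil$ rows of independent standard Cauchy entries, and let $y=\Phi f$.
2. Call $d$ a candidate if $\prod_{j=1}^M\psi_{1-\theta}(y_j-\theta\Phi_{j,d})/\psi_1(y_j)\ge p$.
3. List the candidates whose estimate is at least $\theta$ in an independent count-min sketch of width $\lceil e/(\delta\theta)\rceil$ and depth $\lceil2\ln(2M/\theta)\rceil$.

**Theorem 4.4 (Utility guarantee).** *Fix $\delta\in(0,1)$. Let $p\to\infty$, with $\theta$ bounded away from $1$ and $\ln(1/\theta)=o(L)$. Algorithm 4 uses $(1+\delta+o(1))L/\ln\frac1{1-\theta}$ rows in total. With high probability it lists every word with $f(d)\ge\theta$ and none with $f(d)<(1-\delta)\theta$.*

The proof is in Appendix B.

## 5 Balancing Utility, Privacy, and Communication

Two bounds constrain every design. The first depends only on the number of cells.

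**Theorem 5.1 (Collision bound).** *Suppose a linear sketch with $M$ rows lists at most $\ell\le p$ words. Suppose that for every $f$, each word with $f(d)\ge\theta$ is listed with probability at least $1-\beta$. Then*

$$M\ln\frac1{1-\theta}\ge(1-\beta)\ln\frac p\ell-\ln2 .$$

The second bound also accounts for the noise that privacy requires.

**Theorem 5.2 (Capacity bound).** *Let $\pi_1,\dots,\pi_K$ be positive weights with sum $1$ and $\max_i\pi_i\to0$. Draw $W_1,\dots,W_K$ independently and uniformly from $\mathcal D$. Let each record independently equal $W_i$ with probability $\pi_i$. If an anonymous protocol lists all the $W_i$ with probability $1-o(1)$, then*

$$KL\le(1+o(1))\,\frac M2\ln\Big(1+\frac{\sigma^2n\|\pi\|_2^2}{M}\Big).$$

Both proofs are in Appendix C.

## 6 Results

We now compare the bounds. We repeatedly use one consequence of Hoeffding's inequality. When $n$ records are sampled independently, the empirical frequencies of any $n$ specified words are, with high probability, within $O(\sqrt{\ln n/n})=o(A)$ of their probabilities.

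### 6.1 Linear Sketches

A successful list in Theorem 4.4 has $O(1/\theta)=p^{o(1)}$ entries, so Theorem 5.1 matches it.

**Corollary 6.1.** *In the regime of Theorem 4.4, the least number of rows needed to list, with high probability, all words with $f(d)\ge\theta$ and none with $f(d)<\theta/2$ is $(1+o(1))L/\ln\frac1{1-\theta}$.*

### 6.2 Datasets Without Rare Words

**Corollary 6.2.** *Let $B/A\to\omega\in(0,\infty)$. The least $\theta$ for which a protocol can list, with high probability, the whole vocabulary of every dataset with $\min_jf_j\ge\theta$ is $(1+o(1))\theta_0$.*

By (2), the exact tradeoff for this task is

$$n=(1+o(1))\,\frac{M}{\sigma^2\theta}\Big(e^{2L/(\theta M)}-1\Big).$$

*Proof.* The upper bound is Theorem 4.2(ii). For the lower bound, note that (2) gives $\theta_0\ge A$. Suppose that $\theta=(1-3\delta)\theta_0$ is achievable along a subsequence, and take $K=\lfloor1/((1+\delta)\theta)\rfloor$ equal weights in Theorem 5.2. With high probability the sampled dataset has $\min_jf_j\ge\theta$. But $1/K\le(1-\delta)\theta_0$, so the conclusion of Theorem 5.2 contradicts (2). □

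The lower bound did not use the assumption on $B/A$. It needs only $\theta_0\to0$, which holds whenever $\theta_0=O(\alpha)$.

### 6.3 Arbitrary Datasets

**Corollary 6.3.** *The optimal threshold lies between $(1-o(1))\max\{B,\theta_0\}$ and $(1+o(1))(A+B)$. The ratio of $A+B$ to $\max\{B,\theta_0\}$ is at most $1.56$, and tends to $1$ if $B/A$ tends to $0$ or $\infty$. In particular, if $M=o(\sqrt{n\ln p})$, the optimal threshold is $(1+o(1))(\ln p)/M$.*

*Proof.* Put $x=B/\theta_0$. By (2), $A/\theta_0=u(x):=\sqrt{2x/(e^{2x}-1)}\le1$. Since $(\ln u)'=-(1+\coth x-1/x)/2\in(-1,0)$, the function $u$ decreases and $x+u(x)$ increases from $1$. Hence $A\le\theta_0\le\alpha$. The ratio equals $(x+u(x))/\max\{x,1\}\le1+u(1)<1.56$, and its limits follow from $\theta_0\ge A$.

The upper bound is Theorem 4.2(i), and the lower bound $\theta_0$ was proved above. It remains to exclude the threshold $\theta=(1-3\delta)B$ when $B\ge\theta_0$. View the channel as a matrix $\Phi$. From $\Phi f$ one can simulate the reports of $n$ records drawn independently from $f$. The protocol then lists each word with $f(d)\ge(1+\delta)\theta$ with probability $1-o(1)$. This contradicts Theorem 5.1 with $\ell=n$. □

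### 6.4 Optimality of the Line $A+Bt$

When $A$ and $B$ are comparable, the refined guarantee of Theorem 4.2(i) is optimal in the following sense.

**Corollary 6.4.** *Let $B/A\to\omega\in(0,\infty)$. Let $\varphi:[0,1]\to(0,\infty)$ be continuous and nondecreasing, with $\varphi(t)\le1+\omega t$. Suppose a protocol lists, with high probability, the whole vocabulary of every dataset satisfying $f_j\ge A\varphi(t_j)$ for all $j$. Then $\varphi(t)=1+\omega t$ for all $t$.*

*Proof.* Fix $\delta>0$. Starting from $s_1=1$, set $\pi_j=(1+\delta)A\varphi(s_j)$ and $s_{j+1}=s_j-\pi_j$ for as long as $s_{j+1}\ge0$. Rescale these $K$ weights by $1+O(A)$ so that they sum to $1$, and sample as in Theorem 5.2. With high probability the $W_i$ are distinct, $f_j=\pi_j+o(A)$ and $t_j=s_j+o(1)$. The guarantee therefore applies.

By Riemann sums,

$$KA\to\frac1{1+\delta}\int_0^1\frac{dt}{\varphi(t)},\qquad \frac{\|\pi\|_2^2}{A}\to(1+\delta)\int_0^1\varphi(t)\,dt .$$

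Apply Theorem 5.2, using $\sigma^2n/M=2B/A^2$, and let $\delta\to0$. We get

$$2\omega\int_0^1\frac{dt}{\varphi(t)}\le\ln\Big(1+2\omega\int_0^1\varphi(t)\,dt\Big).$$

For $\varphi(t)=1+\omega t$, both sides equal $2\ln(1+\omega)$. Any other admissible $\varphi$ increases the left side and decreases the right side. □

## 7 Conclusion

Restricting anonymous reports to $M$ values costs at most an additive $(\ln p)/M$ in the discovery threshold, and costs exactly that when collisions dominate. Discovering words of frequency $\theta$ from plentiful reports thus takes $\log_2((\ln p)/\theta)+o(1)$ bits per report.

Two questions remain. One is the exact worst-case threshold when $M=\Theta(\sqrt{n\ln p})$, since Corollary 6.4 allows a protocol to gain at $t=1$ by losing at smaller $t$. The other is whether our constants can be attained in time polynomial in $n$ and $\log p$.

## A Proof of the Utility Guarantees for CFS

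Constants in $O(\eta)$ are absolute. Other implied constants, and $C$, may depend on $\epsilon$ and $\eta$. For vectors in $\mathbb R^N$ we use the normalized quantities

$$\langle w,w'\rangle=\frac1N\sum_yw_yw'_y,\qquad\|w\|^2=\langle w,w\rangle,\qquad \mathrm{tail}_\Gamma(w)=\frac1N\sum_yw_y^2\,\mathbb 1\{|w_y|>\Gamma\}.$$

Coefficient vectors keep the ordinary norm $\|\cdot\|_2$. Since $L/M'=\max\{B,(1-o(1))\eta A\}$, we have $N=\Theta(L/\alpha)$ and $N/n=O(\alpha)$.

We begin with the standard median argument.

**Lemma A.1.** *Run an HCMS instance on $n'$ records. For each fixed $d$, with probability at least $1-2^{1-k}$, the median estimate is within $256/m+8c_\epsilon\sqrt{k/n'}$ of the frequency of $d$ among these records.*

*Proof.* Given the hash functions, orthogonality of $H$ shows that the mean of row $j$ is the frequency of $d$ plus the mass that collides with $d$ under $h_j$. By Markov's inequality this mass exceeds $256/m$ with probability at most $1/256$, independently across rows. It does so in at least $k/4$ rows with probability at most $2^k256^{-k/4}=2^{-k}$.

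Let $z_j$ be the deviation of row $j$ from its mean. Each record contributes a term of magnitude $kc_\epsilon/n'$ to any signed sum of the rows. Hoeffding's inequality and a union bound over signs give

$$\Pr\Big[\sum_j|z_j|\ge2kc_\epsilon\sqrt{k/n'}\Big]\le2^ke^{-2k}\le2^{-k}.$$

Outside these two events, more than half of the rows have the stated accuracy. □

Let $\mathcal D_0$ be the set of occurring words. By Hoeffding's inequality, with high probability each group has $1+o(1)$ times its expected size, its word frequencies are within $o(\alpha)$ of $f$, and its masses on the tails of $f$ are within $o(1)$ of the $t_j$. Condition on such an assignment to groups.

Lemma A.1 now gives a constant $\kappa$ such that, with high probability, $|\tilde f_1-f|\le\kappa\alpha$ on $\mathcal D$ and $|\tilde f_2-f|=o(\alpha)$ on $\mathcal D_0$. Condition also on such outcomes of instances 1 and 2. Writing $f'$ for the frequencies in group 0, we have

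$$|g-f'|=o(\alpha)\ \text{ on }\mathcal D_0,\qquad g\le2\kappa\alpha\ \text{ off }\mathcal D_0 . \tag{3}$$

The conditioning does not affect $X$, the reports of group 0, or instance 3. Define

$$b=\frac{(1+\eta)L}{N},\qquad r_0=\frac{N}{\sigma^2(1-\eta)^2n_0},\qquad h_0=\eta^2\alpha,\qquad r=r_0+\eta^2\alpha .$$

Then $2br_0=(1+O(\eta))A^2$, and so

$$\frac{\eta\alpha}2\le b\le B+O(\eta)\alpha,\qquad h_0<\sqrt{2br}\le A+O(\eta)\alpha,\qquad r=\Theta(\alpha). \tag{4}$$

The next lemma selects the words to be decoded. Its extremal case is a geometric sequence.

**Lemma A.2.** *Let $(a_d)$ be finitely many nonnegative numbers. Let $S$ minimize $b|S|+\frac12\ln(r+\sum_{d\notin S}a_d^2)$. Put $R=r+\sum_{d\notin S}a_d^2$ and $t=\sum_{d\notin S}a_d$. Then:*

*(a) $\|a_T\|_2^2\ge(e^{2b|T|}-1)R$ for every $T\subseteq S$;*

*(b) $\|a_T\|_2^2\le(1-e^{-2b|T|})R$ for every $T$ disjoint from $S$;*

*(c) $\sqrt{(1-e^{-2b})R}\le\sqrt{2br}+bt$, and hence $a_d\le\sqrt{2br}+bt$ for every $d\notin S$.*

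*Proof.* Comparing $S$ with $S\setminus T$ and with $S\cup T$ gives (a) and (b).

For (c), let $\rho=e^{-b}$, $R_i=\max\{\rho^{2i}R,r\}$ and $c_i=\sqrt{R_{i-1}-R_i}$. The sequence $(c_i^2)$ is nonincreasing and sums to $R-r$. By (b), it majorizes $(a_d^2)_{d\notin S}$ after padding with zeros. Karamata's inequality for the square root gives $t\ge\sum_ic_i$. Since $\sqrt{R_i}\ge\rho\sqrt{R_{i-1}}$,

$$c_i\ge\sqrt{\frac{1+\rho}{1-\rho}}\,\big(\sqrt{R_{i-1}}-\sqrt{R_i}\big).$$

Summing yields $\sqrt{1-\rho^2}\,(\sqrt R-\sqrt r)\le(1-\rho)t$. Now use $1-\rho\le b$ and $1-\rho^2\le2b$. The last claim follows from (b) with $T=\{d\}$. □

Let $z=Y-X^\circ f'$, which has mean zero given $X$. Some occurring column is unbalanced with probability at most $2ne^{-\Omega(N)}$. Thus $Y=Xf'+z$ with high probability.

**Lemma A.3.** *Fix $h$ with $h_0\le h=O(\alpha)$. Let $S_h=\{d\in\mathcal D_0:g(d)\ge h\}$, $u=f'-g_{S_h}$ and $v=Xu+z$. Then $\mathbb Ev_y^4=O(\alpha^2)$. With high probability, $v=Y-Xg_{S_h}$ and*

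$$\|v\|^2\le r_0+\sum_{d\notin S_h}f'(d)^2+o(\alpha),\qquad\langle v,X_d\rangle=u(d)+o(\alpha)\quad\text{for all }d\in\mathcal D_0 .$$

*Proof.* By (3), $|S_h|=O(1/\alpha)$ and $\|u\|_\infty=O(\alpha)$. Also $\|u\|_2^2=\sum_{d\notin S_h}f'(d)^2+o(\alpha)=O(\alpha)$. The coordinates of $Xu$ are independent, with variance $\|u\|_2^2$ and fourth moment $O(\alpha^2)$. Chebyshev's inequality gives $\|Xu\|^2=\|u\|_2^2+o(\alpha)$ with high probability.

Given $X$, write $z=\frac{N}{\sigma(1-\eta)n_0}\sum_i\zeta_i$, where $\zeta_i\in\mathbb R^N$ is the centered indicator vector of report $i$. Every cell has probability $O(1/N)$. Hence $\zeta_i^{\mathsf T}\zeta_i\le1+O(1/N)$. The products $\zeta_i^{\mathsf T}\zeta_{i'}$ for $i<i'$ are centered and uncorrelated, with variance $O(1/N)$. Therefore $\|z\|^2\le(1+o(1))r_0$ with high probability. The conditional variance of $\langle z,Xu\rangle$ is $O(\|Xu\|^2/n)=o(\alpha^2)$. This proves the bound on $\|v\|^2$.

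Given $X$, each $\nu_y$ is a sum of independent indicators with total mean $O(n/N)$. Its fourth central moment is $O(n^2/N^2)$. So $\mathbb Ez_y^4=O(N^2/n^2)=O(\alpha^2)$, which gives the moment bound.

Finally, write

$$\langle v,X_d\rangle=u(d)\|X_d\|^2+\langle Xu-u(d)X_d,X_d\rangle+\langle z,X_d\rangle .$$

Apply Hoeffding's inequality to each term, conditioning on the other columns for the second and on $X$ for the third, and take a union bound over $\mathcal D_0$. The terms are $u(d)+o(\alpha)$, $O(\sqrt{\alpha\ln n/N})$ and $O(\sqrt{\ln n/n})$. The last two are $o(\alpha)$ because $\ln n=o(L)$. □

The last lemma shows that absent words can imitate a vector only about as well as Gaussian columns could.

**Lemma A.4.** *Fix $w\in\mathbb R^N$, $\lambda>0$, $\Gamma\ge1$ and a coefficient vector $c$. Let $\tau=\lambda\|c\|_2^2$. Then*

$$\frac1N\ln\mathbb E\,e^{-\lambda N\|w-Xc\|^2}\le-\frac{\lambda\|w\|^2}{1+2\tau}-\frac12\ln(1+2\tau)+C\tau\Big(e^{\Gamma^2}\sqrt{\lambda(1+2\tau)}\,\|c\|_\infty+\mathrm{tail}_\Gamma(\sqrt\lambda\,w)\Big).$$

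*Proof.* The expectation factors over coordinates. Fix $y$, and put $a=\sqrt\lambda w_y$, $\xi=\sqrt\lambda(Xc)_y$ and $\phi(x)=e^{-(a-x)^2}$. A centered Gaussian $G$ of variance $\tau$ satisfies

$$\mathbb E\phi(G)=(1+2\tau)^{-1/2}e^{-a^2/(1+2\tau)}.$$

Suppose $|a|\le\Gamma$. Replace the summands of $\xi$ by Gaussians one at a time, as in Lindeberg's method. Since $\phi'''$ is bounded, $|\mathbb E\phi(\xi)-\mathbb E\phi(G)|\le C\tau\sqrt\lambda\|c\|_\infty$. Dividing by $\mathbb E\phi(G)\ge(1+2\tau)^{-1/2}e^{-\Gamma^2}$ gives the first error term.

Suppose $|a|>\Gamma$. Hoeffding's lemma gives $\ln\mathbb E\phi(\xi)\le-a^2+\ln\mathbb Ee^{2a\xi}\le-a^2+Ca^2\tau$. Meanwhile $\ln\mathbb E\phi(G)\ge-a^2-\tau$. This gives the second error term. □

*Proof of Theorem 4.2.*

**Choosing the set.** For $d\in\mathcal D_0$, let $a_d=g(d)$ if $g(d)\ge h_0$, and $a_d=\min\{f'(d),h_0\}$ otherwise. By (3), $a_d=(1+o(1))f'(d)$ uniformly. Take $S$ and $R$ from Lemma A.2. By part (c) and (4), $R=\Theta(\alpha)$.

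Parts (a) and (b), applied to singletons, show that $d\in S$ exactly when $a_d\ge\sqrt{2bR}$. This level exceeds $h_0$. Hence $S=S_h$, where $h=O(\alpha)$ is $\sqrt{2bR}$ rounded up to a multiple of $1/n$. We show that, if $S$ is nonempty, then with high probability it is the unique minimizer in step 3 for the pair $(h,|S|)$.

Let $v$ be as in Lemma A.3. With high probability,

$$\|v\|^2\le R-\eta^2\alpha+o(\alpha),\qquad\langle v,X_d\rangle=o(\alpha)\quad\text{for all }d\in S. \tag{5}$$

Every competitor has the form $(S\setminus T)\cup U$, where $T\subseteq S$, $U\cap\mathcal D_0=\emptyset$ and $|T|=|U|=j\ge1$. Its residual is $w-Xg_U$, where $w=v+Xg_T$.

**Removing occurring words.** The coordinates of $Xg_T/\|g_T\|_2$ are independent and uniformly sub-Gaussian, with variance $1$. By Bernstein's inequality, the average of their squares deviates from its mean by more than $L^{-1/4}$ with probability $e^{-\Omega(N/\sqrt L)}$. The same holds if only squares above a given level are counted. There are $2^{|S|}=e^{O(N/L)}$ sets $T$, so with high probability these estimates hold for all $T$ at once.

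Together with (5) and $g\ge h_0$ on $S$, this gives

$$\Delta:=\|w\|^2-\|v\|^2\ge(1-o(1))\|g_T\|_2^2 .$$

Put $R_T=\Delta/(e^{2bj}-1)$ and $\lambda=1/(2R_T)$. Lemma A.2(a) and (5) give $R_T\ge(1-o(1))R\ge\|v\|^2$. Thus $\lambda=O(1/\alpha)$. Since $bj\le b|S|=O(1)$, also $\lambda\|g_T\|_2^2=O(1)$.

Take $\Gamma=(\ln(1/\alpha))^{1/4}$. Then

$$\mathrm{tail}_\Gamma(\sqrt\lambda\,w)\le4\,\mathrm{tail}_{\Gamma/2}\big(Cv/\sqrt\alpha\big)+4\,\mathrm{tail}_{\Gamma/2}\big(CXg_T/\|g_T\|_2\big).$$

The first term does not depend on $T$, and has expectation $O(\Gamma^{-2})$ by Lemma A.3. The second has mean $o(1)$ and is controlled by the Bernstein estimate. So with high probability the left side is $o(1)$ for all $T$.

**Adding absent words.** Condition on the occurring columns and the reports of group 0, subject to the events above. The columns in $U$ keep their original distribution. Apply Lemma A.4 with $c=g_U$. By (3), $\tau=O(j\alpha)=O(bj)=O(1)$ and $\sqrt\lambda\|c\|_\infty=O(\sqrt\alpha)$. Since $e^{\Gamma^2}\sqrt\alpha\to0$, the error term is $o(bj)$. Markov's inequality gives

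$$\frac1N\ln\Pr\big[\|w-Xg_U\|\le\|v\|\big]\le\lambda\|v\|^2-\frac{\lambda(\|v\|^2+\Delta)}{1+2\tau}-\frac12\ln(1+2\tau)+o(bj).$$

The right side increases with $\|v\|^2$, so we may replace $\|v\|^2$ by $R_T$. With $x=e^{2bj}/(1+2\tau)$, it becomes

$$\tfrac12(1-x+\ln x)-bj+o(bj)\le-(1-o(1))bj .$$

There are at most $(np)^j$ pairs $(T,U)$ of size $j$. Since $bN=(1+\eta)L$, the total failure probability is at most $\sum_{j\ge1}e^{-(\eta-o(1))jL}=o(1)$. So every word of $S$ is a candidate.

**Filtering.** There are at most $n^3$ candidates, and they are independent of instance 3 given the groups. By Lemma A.1, $\tilde f_3$ has error $o(\alpha)$ on all of them with high probability. Step 4 therefore keeps $S$ and removes every absent word.

**Part (i).** Suppose the most frequent word $d$ outside $S$ has rank $j\le J$. Then $t\le t_j+o(1)$ in Lemma A.2. Part (c) and (4) give

$$f_j\le a_d+o(\alpha)\le A+Bt_j+O(\eta)\alpha .$$

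For small $\eta$ this contradicts the hypothesis.

**Part (ii).** For $\eta<\omega/2$ we have $M'=M$. So $b=(1+O(\eta))B$ and $r=(1+O(\eta))A^2/(2B)+\eta^2\alpha$. Put $\theta=(1+\delta)\theta_0$, and suppose that $\mathcal D_0\setminus S$ has $j\ge1$ elements. Then $j\le1/\theta$. Lemma A.2(b) gives $R\le e^{2bj}r$, so

$$(1-o(1))\frac{\theta^2}r\le\frac{e^{2bj}-1}j\le\theta\,(e^{2b/\theta}-1),$$

where the second step uses convexity. Thus $\ln(1+(1-o(1))\theta/r)\le2b/\theta$. For small $\eta$ this contradicts (2). □

*Proof of Theorem 4.3.* We show by induction over the $O(1)$ stages that the current set is $S_h$. This holds initially by (3). At any stage, Lemma A.3 shows that each occurring word under test has correlation at least $(1-\eta)h-o(\alpha)$, and so is accepted.

The same lemma gives, with high probability, $\|v\|^2\le r+h$ and $\frac1N\sum_y|v_y|^3=o(\alpha)$. An entry of $X$ satisfies $\ln\mathbb Ee^{sX_{y,d}}\le s^2/2+C|s|^3$ for all real $s$. Put $x=(1-2\eta)h$. For an absent word $d$, Chernoff's bound with parameter $x/(r+h)$ gives

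$$\Pr[\langle v,X_d\rangle\ge x]\le\exp\Big(-\frac{Nx^2}{2(r+h)}+o(L)\Big).$$

Now $\gamma^2=A^2+2B\gamma$ and $h>(1+\delta/2)\gamma\ge\alpha$. By (4), for small $\eta$,

$$2b(r+h)\le A^2+2Bh+O(\eta)h^2\le\frac{h^2}{1+\delta/2}+O(\eta)h^2\le x^2 .$$

The probability is therefore at most $p^{-1-\eta+o(1)}$, and with high probability no absent word is accepted. At termination $h\le(1+\delta/2)\gamma$, so $S_h$ contains every word with $f(d)\ge(1+\delta)\gamma$. □

## B Utility Proof for the Cauchy Sketch

*Proof of Theorem 4.4.* Put $\rho=1-\theta$. Fix a word $d$ and a row. Write $x$ for the entry of $d$, $y$ for the measurement, and $\phi=f(d)$. By stability, $y=\phi x+(1-\phi)x'$, where $x'$ is an independent standard Cauchy variable. The row contributes the factor

$$\Lambda=\frac{\rho\,(1+y^2)}{\rho^2+(y-\theta x)^2}.$$

**Heavy words.** If $\phi\ge\theta$, then both $y$ and $y'=(y-\theta x)/\rho$ are standard Cauchy. Hence

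$$\ln\Lambda=\ln(1/\rho)+\ln(1+y^2)-\ln(1+y'^2)$$

has mean $\ln(1/\rho)\ge\theta$. The inequality $1+(a+b)^2\le(1+a^2)(1+|b|)^2$ gives $|\ln\Lambda|\le\ln(1/\rho)+2\ln(1+\theta|x|)$. Integrating against the Cauchy density yields $\mathbb E[(\ln\Lambda)^2e^{|\ln\Lambda|/4}]=O(\theta)$. Therefore

$$\mathbb E\Lambda^{-s}\le\exp\big(-s(1-O(s))\ln(1/\rho)\big)\qquad(0<s\le1/4).$$

With $s$ a small multiple of $\delta$, Chernoff's bound shows that $d$ fails to be a candidate with probability $e^{-\Omega(\delta^2L)}$. There are at most $1/\theta=e^{o(L)}$ heavy words.

**Light words.** Suppose $\phi\le\theta/M$. Put $z=\theta x$ and $u=y-z$, so that

$$\Lambda=\rho+\frac{\rho(1-\rho^2+z^2)+2\rho zu}{\rho^2+u^2}.$$

Given $x$, the variable $u$ is Cauchy with center $a=-(1-\phi/\theta)z$ and scale $1-\phi$. The Poisson integral formula gives $\mathbb E[(u+i\rho)^{-1}\mid x]=(a+iq)^{-1}$, where $q=1+\rho-\phi$. Taking real and imaginary parts,

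$$\mathbb E[\Lambda\mid x]=\rho+\frac{(1-\rho^2)q+(\theta-\phi+2\rho\phi/\theta)z^2}{q^2+(1-\phi/\theta)^2z^2}\le\rho+\max\Big\{\frac{1-\rho^2}{q},\frac{\theta+2\phi/\theta}{(1-\phi/\theta)^2}\Big\}=1+O(1/M).$$

The product over the $M$ rows thus has expectation $O(1)$. By Markov's inequality, the expected number of light candidates is $O(1)$. At most $M/\theta$ words are not light. With high probability there are at most $2M/\theta$ candidates.

**Filtering.** A count-min sketch of width $\lceil e/(\delta\theta)\rceil$ and depth $k$ never underestimates. It overestimates a fixed frequency by more than $\delta\theta$ with probability at most $e^{-k}$ [6]. A union bound over the candidates completes the guarantee. This sketch adds $O(\theta^{-1}\ln(M/\theta))=o(M)$ rows. □

## C Proofs of the Lower Bounds

We use the list form of Fano's inequality. If $W$ is uniform on $\mathcal D$ and lies with probability $q$ in a list of at most $\ell$ words computed from $Y$, then $I(W;Y)\ge q\ln(p/\ell)-\ln2$. In both proofs we bound the information for each fixed seed, and then average over seeds.

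*Proof of Theorem 5.1.* Let $\rho=1-\theta$, and let $W_0,W_1,\dots$ be independent uniform words. Give $W_i$ the weight $\theta\rho^i$, so that $f(W_0)\ge\theta$. For fixed $\Phi$, the sketch $P=\Phi f$ is bounded and satisfies

$$P=\theta\Phi_{W_0}+\rho P',$$

where $P'$ has the law of $P$ and is independent of $W_0$.

Let $Z$ be an independent standard Gaussian vector in $\mathbb R^M$, and put $G(s)=I(P;P+sZ)$. The Gaussian maximum-entropy bound gives $G(s)\le M\ln(1/s)+O_\Phi(1)$ for $s\le1$. Writing $\mathrm h$ for differential entropy,

$$I(W_0;P+sZ)=\mathrm h(P+sZ)-\mathrm h(\rho P'+sZ)=G(s)-G(s/\rho).$$

The sum over $s=\rho,\dots,\rho^J$ telescopes, so

$$\sum_{i=1}^JI(W_0;P+\rho^iZ)\le G(\rho^J)\le JM\ln(1/\rho)+O_\Phi(1).$$

Mutual information is lower semicontinuous under weak convergence. Hence

$$I(W_0;P)\le\liminf_iI(W_0;P+\rho^iZ)\le M\ln(1/\rho).$$

Fano's inequality completes the proof. □

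*Proof of Theorem 5.2.* Give the server a Poisson number of reports with mean $n_+=n+n^{2/3}$. With probability $1-o(1)$ it can select $n$ of them at random and run the protocol.

Fix the channel, let $q_y=\mathbb E\,Q(y\mid W_1)$, and discard cells with $q_y=0$. By privacy, $Q(y\mid\cdot)$ takes values in some interval $[a,e^\epsilon a]$. Therefore

$$\operatorname{Var}Q(y\mid W_1)\le(e^\epsilon a-q_y)(q_y-a)\le\sigma^2q_y^2,$$

where the last step maximizes over $a$.

Given $W=(W_1,\dots,W_K)$, the counts $\nu_y$ are independent Poisson variables with means $\lambda_y=n_+\sum_i\pi_iQ(y\mid W_i)$. Let $\mu_y=n_+q_y$ and $s_y^2$ be the mean and variance of $\lambda_y$, and put $x_y=s_y^2/\mu_y$. Then

$$s_y^2\le\sigma^2\mu_y^2\|\pi\|_2^2,\qquad\sum_yx_y\le\sigma^2n_+\|\pi\|_2^2 . \tag{6}$$

We claim that, uniformly in the cell and the channel,

$$I(\lambda_y;\nu_y)\le\tfrac12(1+o(1))\ln(1+x_y). \tag{7}$$

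Drop the subscript, put $\pi_*=\max_i\pi_i\ge\|\pi\|_2^2$, and fix $x_0>0$.

Suppose first that $x\le x_0$. The variable $u=\lambda/\mu-1$ is a sum of independent centered terms of size $O(\pi_*)$, and $\mathbb Eu^2=O(\pi_*)$. Hence $\mathbb Eu^4=O(\pi_*)\,\mathbb Eu^2$. By Cauchy–Schwarz, $\mathbb E|u|^3=O(\sqrt{\pi_*})\,\mathbb Eu^2$. Bounding the information by the average divergence from a Poisson law of mean $\mu$,

$$I(\lambda;\nu)\le\mu\,\mathbb E[(1+u)\ln(1+u)-u]\le\frac\mu2\,\mathbb E[u^2+|u|^3]=(1+o(1))\frac x2 .$$

In this range $x\le(1+x_0)\ln(1+x)$.

Suppose next that $x>x_0$. Then (6) forces $\mu\ge x_0/(\sigma^2\pi_*)\to\infty$. We use two standard entropy facts. An integer variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+\frac1{12}))$. A Poisson variable of mean $\lambda\to\infty$ has entropy $\frac12\ln(2\pi e\lambda)+o(1)$. Here $\operatorname{Var}\nu=\mu+s^2$, while $\lambda/\mu\in[e^{-\epsilon},e^\epsilon]$ tends to $1$ in probability. Subtracting the conditional entropy gives $I(\lambda;\nu)\le\frac12\ln(1+x)+o(1)$. Since $x_0$ was arbitrary, (7) follows.

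Finally, the $W_i$ are independent, and the counts are independent given $W$. By (6), (7) and concavity,

$$\sum_{i=1}^KI(W_i;\nu)\le I(W;\nu)\le\sum_yI(\lambda_y;\nu_y)\le(1+o(1))\frac M2\ln\Big(1+\frac{\sigma^2n\|\pi\|_2^2}M\Big).$$

After averaging over seeds, Fano's inequality with $\ell=n$ bounds each term on the left from below by $(1-o(1))L$. □
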